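# The Price of a Unique Best Regularization Parameter

Claude

*Autonomous unpublished manuscript*

AMS classification: 68T05, 62G08, 62J07.

## 1. Introduction

A regression function $f_\rho$ is to be recovered from noisy values $y_1,\dots,y_m$ at points $x_1,\dots,x_m$. Most methods leave one number to the user. It may be the dimension of the space in which a least squares fit is made, or the weight $\gamma$ in

$$\frac1m\sum_{i=1}^m (f(x_i)-y_i)^2+\gamma\|Af\|^2_{\mathcal L^2_\rho}. \tag{1}$$

Cucker and Smale [**3**] bounded the error of the second method by a function of $\gamma$ whose minimizer is unique and easy to find. This uniqueness belongs to the bound. The error itself can have several minima [**13**], [**14**], and so can the estimates of it used in practice [**12**]. One may therefore try to change the method. *Is there a one-parameter family of algorithms whose true error has a unique minimizer, whatever $f_\rho$ is?* And *how much accuracy must such a family give up?*

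We answer both questions for algorithms that are linear in the $y_i$, with the expected squared error measured at the sample points. A continuous family of such algorithms, leading from the zero function to interpolation, is called a *path*. Its *price* is the largest ratio, over all $f_\rho$ and all noise levels, between its least error and the least error in a given class of algorithms. Section 2 has the precise definitions.

**Main Result.** *For every $m\ge2$ there exist:*

(i) *a path whose error has a unique minimizer for every $f_\rho$, with price at most $\ln 4=1.386\ldots$ relative to the best choice of dimension;*

(ii) *a path with the same property and price at most $C_*=2.149\ldots$ relative to the best choice of both $\gamma$ and a monotone diagonal operator $A$ in* (1);

(iii) *a path on which, in addition, Mallows' unbiased estimate of the error has a unique minimizer for every sample, with price at most $2$ relative to the best choice of dimension.*

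*None of the constants $\ln4$, $C_*$, and $2$ can be replaced by a smaller one independent of $m$.*

On these paths the function to be minimized is strictly convex, so bisection finds the best parameter. We will see that uniqueness forces convexity, and that regularized least squares with a fixed strictly positive definite Mercer kernel loses uniqueness when $m$ is large.

## 2. Paths and Regularization Parameters

Fix $m\geq 2$ distinct points and let $\rho_X$ be the uniform measure on them. Assume that the variables $y_i-f_\rho(x_i)$ are centered and uncorrelated, with common variance $\sigma^2>0$. We identify functions with vectors in $\mathbb R^m$, and write $\|\ \|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Put $f=f_\rho/\sigma$ and $y=(y_1,\dots,y_m)/\sigma$.

A linear algorithm is an $m\times m$ matrix $S$ applied to the data. Its expected squared distance to $f_\rho$ in $\mathcal L^2_\rho$ is $\sigma^2/m$ times

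$$R(S,f)=\|f-Sf\|^2+\|S\|^2 .$$

The two terms are the *bias* and the *variance*. Mallows' estimate [**9**] is

$$\hat R(S,y)=\|y-Sy\|^2+2\operatorname{tr}S-m ,$$

and its expected value is $R(S,f)$.

Fix an orthonormal basis $e_1,\dots,e_m$, to which all coordinates will refer. We use three classes of diagonal matrices.

- $\mathcal D$ consists of the orthogonal projections $P_k$ onto the span of $e_1,\dots,e_k$, for $0\le k\le m$. This is least squares with a choice of dimension.
- $\mathcal M$ consists of the diagonal $S$ with $1\ge S_{11}\ge\dots\ge S_{mm}\ge0$. If $Ae_i=\alpha_ie_i$ with $0\le\alpha_1\le\dots\le\alpha_m$, then minimizing (1) gives $S_{ii}=1/(1+\gamma\alpha_i^2)$. The closure of the set of all these algorithms is $\mathcal M$.
- $\mathcal T_K\subset\mathcal M$ is the family $f_{\gamma,\mathbf z}$ of [**3**] for a Mercer kernel $K$. Here the $e_i$ are eigenvectors of the matrix $(K(x_i,x_j)/m)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, and $S_{ii}=\lambda_i/(\lambda_i+\gamma)$.

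A *path* is a continuous family of matrices $S_t$, $0\le t\le m$, such that $S_0=0$, $\operatorname{tr}S_t\ge0$, and $S_t=\mathrm{Id}$ exactly when $t=m$. The $S_t$ need not be symmetric, nor commute. The path has *price at most $C$* relative to a class $\mathcal F$ if

$$\min_t R(S_t,f)\le C\inf_{S\in\mathcal F}R(S,f)\qquad\text{for all } f\in\mathbb R^m .$$

We always take $C\ge1$, and we write $Q_t(u)=\|u-S_tu\|^2$.

Two functions will appear throughout. For $0\le\beta\le1$ let

$$h(\beta)=1-\sqrt{1-\beta}\qquad\text{and}\qquad g(\beta)=h(\beta)^2=2h(\beta)-\beta ,$$

and let $h=g=1$ on $[1,\infty)$. Both are increasing and strictly convex on $[0,1]$. If a matrix $S$ satisfies $\|e_i-Se_i\|^2=1-\beta_i$ with $\beta_i\in[0,1]$, then

$$\|S\|^2=2\operatorname{tr}S-\sum_{i}\beta_i\qquad\text{and}\qquad\|S\|^2\ge\sum_i g(\beta_i). \tag{2}$$

The equality comes from expanding $\|\mathrm{Id}-S\|^2$, and the inequality from $\|Se_i\|\ge1-\|e_i-Se_i\|$.

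## 3. Characterizing Uniqueness

We say that a path is *convex for $R$* if, after a change of parameter, $\|S_t\|^2=t$ and $Q_t(u)$ is convex in $t$ for every $u$. It is *convex for $\hat R$* if the same holds with $\operatorname{tr}S_t=t$ in place of $\|S_t\|^2=t$. In both cases $Q_t(u)$ is nonincreasing, since it is nonnegative and vanishes at $t=m$.

**Theorem 1.** *If $t\mapsto R(S_t,f)$ has a unique minimizer for every $f$, then the path is convex for $R$. If $t\mapsto\hat R(S_t,y)$ has a unique minimizer for every $y$, then it is convex for $\hat R$.*

*Proof.* Let $p_t$ be $\|S_t\|^2$ in the first case and $\operatorname{tr}S_t$ in the second. Fix $u\ne0$. For each $a\ge0$ the function $aQ_t(u)+p_t$ has a unique minimizer $t(a)$. By compactness, $t(a)$ is continuous in $a$. Also $t(0)=0$, because $p_t\ge0=p_0$.

A parameter which is optimal for two values of $a$ is optimal for all values between them. Hence $t(a)$ is nondecreasing. Let $T(u)$ be its limit as $a\to\infty$. If $t=t(a)<t'=t(a')$, then $a<a'$ and

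$$a\,(Q_t(u)-Q_{t'}(u))<p_{t'}-p_t<a'\,(Q_t(u)-Q_{t'}(u)).$$

So on $[0,T(u)]$ the function $p_t$ strictly increases and $Q_t(u)$ strictly decreases. Moreover $Q_t(u)$ is a convex function of $p_t$ there, since its graph has a supporting line at each interior point. Comparison with $t=m$ gives $aQ_{t(a)}(u)\le m$. Therefore $T(u)$ is the first zero of $t\mapsto Q_t(u)$.

We must extend this beyond $T(u)$. Let $T^*=\sup_uT(u)$ and $s<T^*$. The set

$$O=\{u\ne 0: T(u)>s\}=\{u: Q_t(u)>0\text{ for all }t\le s\}$$

is open, nonempty, and symmetric. For $u$ in its closure, $Q_t(u)$ is nonincreasing on $[0,s]$. Thus every boundary point of $O$ lies in the proper subspace $\ker(\mathrm{Id}-S_s)$. The complement of this subspace is either connected or the union of two opposite half-spaces. It follows that $O$ is the whole complement, and so is dense.

By continuity, $Q_t(u)$ is a convex nonincreasing function of $p_t$ on $[0,T^*]$ for every $u$. In particular $Q_{T^*}$ vanishes identically, and $T^*=m$. □

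**Corollary 1.** *Let $K$ be a strictly positive definite Mercer kernel on a compact set, and draw $x_1,x_2,\dots$ independently from a measure without atoms. Almost surely, for all large $m$, there is a regression function for which the error in $\mathcal T_K$ is minimized by more than one $\gamma$.*

*Proof.* As $\gamma$ decreases from $\infty$ to $0$, the family $\mathcal T_K$ is a path. Suppose that the best $\gamma$ is always unique. Let $V(\gamma)$ be the variance, and let $\beta_i(\gamma)=1-\gamma^2/(\lambda_i+\gamma)^2\le2\lambda_i/\gamma$. By Theorem 1, $\beta_i$ is concave in $V$, so $\beta_i/V$ does not increase along the path. We compare $\gamma=\lambda_1$, where $V\ge\frac14$, with $\gamma=\lambda_i$, where $\beta_i=\frac34$. For all $i,n\le m$ this gives

$$\frac{3\lambda_1}{32}\le\lambda_iV(\lambda_i)\le\sum_j\min\{\lambda_i,\lambda_j\}\le n\lambda_i+\sum_{j>n}\lambda_j .$$

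As $m\to\infty$, each eigenvalue and the trace converge almost surely to those of the integral operator of $K$ (see [**8**]). That operator has finite positive trace. Taking first $n$ and then $i$ large, we see that the inequality fails for all large $m$. □

The next lemma builds a path with prescribed bias.

**Lemma 1.** *Let $\phi=g$ (respectively, $\phi=h$). Let $\beta_i:[0,m]\to[0,1]$ and $v:[0,m]\to\mathbb R$ be continuous, with $\beta_i(m)=1$ and*

$$\sum_i\phi(\beta_i(t))\le v(t)\le t .$$

*Then there is a path with $Q_t(u)=\sum_i(1-\beta_i(t))u_i^2$ and $\|S_t\|^2=v(t)$ (respectively, $\operatorname{tr}S_t=v(t)$).*

*Proof.* There is a continuous family of orthogonal matrices $U_\alpha$, $0\le\alpha\le1$, with $U_1=\mathrm{Id}$ and all diagonal entries equal to $\alpha$. For even $m$ take a direct sum of equal plane rotations. For odd $m$ take the real circulant matrix with eigenvalue $1$ at frequency $0$ and $e^{\pm i\omega}$ at the frequencies $\pm1,\dots,\pm\frac{m-1}2$. Its diagonal entries are $(1+(m-1)\cos\omega)/m$.

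Let $r_i=\sqrt{1-\beta_i(t)}$ and $S=\mathrm{Id}-U_\alpha\operatorname{diag}(r_i)$. This matrix has the required bias, and

$$\operatorname{tr}S=m-\alpha\sum r_i,\qquad\|S\|^2=m-2\alpha\sum r_i+\sum r_i^2 .$$

The relevant quantity equals $\sum\phi(\beta_i)$ at $\alpha=1$ and is at least $m$ at $\alpha=0$. For $t<m$ we have $\sum r_i>0$, so it equals $v(t)$ for a unique $\alpha$, which is continuous in $t$. This defines $S_t$. We have $S_0=0$, and $S_t\to\mathrm{Id}$ as $t\to m$. Finally, $\operatorname{tr}S_t\ge0$ by (2). □

We can now determine the least price of convexity for any class $\mathcal F$ of diagonal matrices. Let $b_i^C$ be the largest convex function $b:[0,\infty)\to[0,1]$ such that

$$b(m)=0\qquad\text{and}\qquad b(C\|S\|^2)\le C(1-S_{ii})^2\quad\text{for all }S\in\mathcal F .$$

The function $(1-\sqrt t)_+^2$ satisfies these conditions. Hence $b_i^C$ exists, is continuous, and equals $1$ at $0$. Put

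$$\Sigma_C(t)=\sum_{i=1}^m\Bigl(1-\sqrt{b_i^C(t)}\Bigr)^2 .$$

**Theorem 2.** *There is a path which is convex for $R$ and has price at most $C$ relative to $\mathcal F$ if and only if*

$$\Sigma_C(t)\le t\qquad\text{for }0\le t\le m. \tag{3}$$

*If $\Sigma_C(t)\le t-\varepsilon t(m-t)$ for some $\varepsilon>0$, there is a path of price at most $C$ along which $R(S_t,f)$ is strictly convex for every $f$.*

*Proof.* Given a convex path of price at most $C$, let $b_i(t)=Q_t(e_i)$, extended by zero for $t>m$. Testing with $f=\sqrt a\,e_i$ gives, for $S\in\mathcal F$ and $t_0=C\|S\|^2$,

$$\min_t\,(ab_i(t)+t)\le aC(1-S_{ii})^2+t_0 .$$

If $t_0>0$ and $b_i(t_0)>0$, then $b_i$ has a supporting line of some slope $-1/a<0$ at $t_0$. For this $a$ the minimum is attained at $t_0$, so $b_i(t_0)\le C(1-S_{ii})^2$. In the other cases this inequality is trivial. Thus $b_i\le b_i^C$, and (3) follows from (2).

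Conversely, apply Lemma 1 with $\beta_i=1-b_i^C$, and with $v(t)=t$ or $v(t)=t-\varepsilon t(m-t)$. For $S\in\mathcal F$ and $t=\min\{m,C\|S\|^2\}$,

$$R(S_t,f)\le\sum_i b_i^C(t)f_i^2+t\le C\,R(S,f). \qquad\square$$

## 4. Estimating the Price

For $C>1$ and $c=\sqrt C$, let

$$F(C)=\frac2{C-1}\ln\frac{2c}{c+1}+2\ln\frac C{C-1}-\frac2{c(c+1)} .$$

We will see that $F$ is strictly decreasing. Its values at $c=1.46$ and $c=1.47$ are $1.012\ldots$ and $0.991\ldots$. Let $C_*=2.149\ldots$ be the solution of $F(C)=1$.

**Theorem 3.** *Let $(\mathcal F,C_0)$ be $(\mathcal D,\ln4)$ or $(\mathcal M,C_*)$. For every $m$ there is a path of price at most $C_0$ relative to $\mathcal F$ along which $R(S_t,f)$ is strictly convex for every $f$. If $C<C_0$ and $m$ is large, no path which is convex for $R$ has price at most $C$.*

The proof compares $\Sigma_C$ with an integral over all $i>0$. The following lemma lets the terms with $i>m$, which are absent from the sum, make up for the constraint $b_i^C(m)=0$.

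**Lemma 2.** *We have $\int_0^\infty g(1/z)\,dz=\ln4$ and, for $0<s<1$,*

$$\int_1^\infty g(s/z)\,dz>(\ln4-1)\,g(s).$$

*Proof.* Since $\beta=h(2-h)$, the first integral equals $\int_0^1\beta^{-1}dg=\int_0^1 2\,dh/(2-h)=\ln4$.

For $\beta,\beta'\in(0,1)$ we have $\sqrt{1-\beta\beta'}<\sqrt{1-\beta}+\sqrt{1-\beta'}$. As $h(\beta)=\beta/(1+\sqrt{1-\beta})$, this gives $h(\beta\beta')>h(\beta)h(\beta')$. Now integrate $g(s/z)>g(s)g(1/z)$ over $z>1$. □

*Proof of Theorem 3.* We may assume $C>1$. Without the constraint $b(m)=0$, the function $b_i^C$ would be $\ell(t/i)$, with $\ell$ as follows.

For $\mathcal D$, we have $\ell(q)=(1-q/C)_+$.

For $\mathcal M$, we have $\|S\|^2\ge iS_{ii}^2$, with equality for multiples of $P_i$. So the constraints say that $b(t)\le(c-\sqrt{t/i})_+^2$. Drawing the tangent from the point $(0,1)$ gives

$$\ell(q)=\begin{cases}1-q/(C-1)&\text{if } q\le(C-1)^2/C,\\ (c-\sqrt q)_+^2&\text{otherwise.}\end{cases}$$

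Let

$$J(C)=\int_0^\infty\bigl(1-\sqrt{\ell(1/z)}\bigr)^2dz .$$

This is strictly decreasing in $C$, because $\ell$ increases with $C$. For $\mathcal D$, Lemma 2 gives $J(C)=(\ln4)/C$. For $\mathcal M$, integration over the levels $r=\sqrt\ell$ gives

$$J(C)=\int_0^{1/c}\frac{2(1-r)}{(c-r)^2}\,dr+\int_{1/c}^1\frac{2(1-r)}{(C-1)(1-r^2)}\,dr=F(C).$$

In both cases $J(C_0)=1$.

*The lower bound.* Suppose that (3) holds for infinitely many $m$. Since $b_i^C(t)\le\ell(t/i)$, we get $\sum_{i\ge1}(1-\sqrt{\ell(t/i)})^2\le t$ for all $t>0$. Dividing by $t$ and letting $t\to\infty$ yields $J(C)\le1$. Hence $C\ge C_0$.

*The upper bound.* Take $C=C_0$. Then $b_i^C(t)=b(i/m,t/m)$, where $b(z,\cdot)$ is the largest convex function below $s\mapsto\ell(s/z)$ which vanishes for $s\geq1$. It is nondecreasing in $z$, so

$$\Sigma_C(t)\le mI(t/m),\qquad\text{where}\quad I(s)=\int_0^1\bigl(1-\sqrt{b(z,s)}\bigr)^2dz .$$

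It suffices to prove that

$$I(s)<s\qquad\text{for }0<s<1. \tag{4}$$

Indeed, the formulas below show that each $b_i^C$ is linear near $0$ and that $b_m^C(t)=1-t/m$. Thus $\Sigma_C(t)=O(t^2)$ near $0$, and $\Sigma_C(t)\le m-\sqrt{1-t/m}$. Together with (4), this gives $\Sigma_C(t)\le t-\varepsilon t(m-t)$ for some $\varepsilon>0$, and Theorem 2 applies.

To prove (4) we use $\int_0^\infty(1-\sqrt{\ell(s/z)})^2dz=sJ(C)=s$.

For $\mathcal D$ we have $b(z,s)=(1-s/\min\{Cz,1\})_+$. By Lemma 2,

$$s-I(s)=\frac1C\left[\int_1^\infty g(s/z)\,dz-(C-1)g(s)\right]>0 .$$

For $\mathcal M$ put $z_1=1/(C-1)<1$. Drawing the tangent from the point $(1,0)$ gives, for $s\le1$,

$$b(z,s)=\begin{cases}\ell(s/z)&\text{if } z\le z_1\text{ and }Csz\le1,\\ (C-1/z)(1-s)&\text{if } z\le z_1\text{ and }Csz\ge1,\\ 1-s&\text{if } z\ge z_1.\end{cases}$$

Suppose first that $s\le1-1/C$. Then $b(z,s)=\ell(s/z)$ for $z\le z_1$, while $\ell(s/z)=1-sz_1/z$ for $z\ge z_1$. By Lemma 2,

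$$s-I(s)=z_1\int_1^\infty g(s/z)\,dz-(1-z_1)g(s)>z_1g(s)\,(1+\ln4-C)>0 .$$

Suppose now that $s>1-1/C$, and put $w=\sqrt{1-s}<1/c$. As $z$ goes from $s/C$ to $z_1$, the number $r=\sqrt{b(z,s)}$ increases from $0$ to $w$. If $z(r)$ is the inverse function, then

$$I(s)=(1-w)^2+\int_0^w2(1-r)\,z(r)\,dr .$$

The function $z(r)^{-1/2}$ equals $(c-r)/\sqrt s$ for $r\le cw^2$, and $\sqrt{C-r^2/w^2}$ for $r\ge cw^2$. The two pieces are tangent, so this function is concave. Bounding it below by its chord gives

$$\int_0^wz(r)\,dr\le w\sqrt{\frac{s}{C(C-1)}} .$$

Since $z(r)$ increases and $1-r$ decreases, Chebyshev's integral inequality yields

$$I(s)\le(1-w)^2+(2-w)\,w\sqrt{\frac{1-w^2}{C(C-1)}} .$$

The right-hand side is less than $s=1-w^2$ when

$$\frac{(2-w)^2(1+w)}{1-w}<4C(C-1).$$

Here the left side increases with $w$. As $c>1.46$ and $w<0.685$, it is less than $9.3$, while the right side exceeds $9.6$. This proves (4). □

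## 5. Choosing the Parameter from the Sample

The user can evaluate $\hat R$ but not $R$. We now ask that $\hat R$ have a unique minimizer for every sample.

**Theorem 4.** *For every $m$ there is a path of price at most $2$ relative to $\mathcal D$ along which $\hat R(S_t,y)$ is strictly convex for every $y$. If $C<2$ and $m$ is large, no path which is convex for $\hat R$ has price at most $C$ relative to $\mathcal D$.*

To see where the path comes from, imagine a continuum of coordinates, each with a bias $(1-t/\tau)_+$ that falls linearly to zero at its own time $\tau$. Requiring the trace to equal $t$ is an Abel integral equation for the distribution of $\tau$. As in the tautochrone problem, the solution is a cycloid. Let

$$l(z)=\frac2\pi\sqrt{\frac z{1-z}}\qquad\text{and}\qquad N_0(t)=\int_0^{\min\{t,m\}}l(\tau/m)\,d\tau .$$

**Lemma 3.** *We have $N_0(m)=m$ and $\int\tau^{-1}dN_0(\tau)=2$. Moreover, for $0\le t\le m$,*

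$$\int h(t/\tau)\,dN_0(\tau)=t\qquad\text{and}\qquad\int g(t/\tau)\,dN_0(\tau)\le2N_0(t).$$

*Proof.* For $0<u<1$,

$$\int_u^1h'(u/z)\,l(z)\,\frac{dz}z=\frac1\pi\int_u^1\frac{dz}{\sqrt{(z-u)(1-z)}}=1 . \tag{5}$$

Integrating over $0<u<t/m$ gives the identity for $h$.

Write $t=\frac m2(1-\cos\omega)$ with $0\le\omega\le\pi$. Then $dN_0=\frac2\pi t\,d\omega$ and $N_0(t)=\frac m\pi(\omega-\sin\omega)$, which gives the first two claims. Since $g(\beta)=2h(\beta)-\beta+(\beta-1)_+$ for all $\beta\ge0$,

$$\int g(t/\tau)\,dN_0=\int_0^t\Bigl(\frac t\tau-1\Bigr)dN_0=\frac m\pi(\sin\omega-\omega\cos\omega).$$

This is at most $2N_0(t)$, because both vanish at $\omega=0$ and $\omega\sin\omega\le2(1-\cos\omega)$ on $[0,\pi]$. □

*Proof of Theorem 4.* Define $\theta_k\in[0,m]$ by $N_0(\theta_k)=k$. Let

$$\beta_1(t)=\min\{1,t/\theta_1\},\qquad\beta_i(t)=\int_{\theta_{i-1}}^{\theta_i}\min\{1,t/\tau\}\,dN_0(\tau)\quad(2\le i\le m).$$

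These functions are concave. Put $H(t)=\sum_i h(\beta_i(t))$. Jensen's inequality, which is strict for $i=m$, and Lemma 3 give $H(t)<t$ on $(0,m)$. At the left end,

$$2H'(0)=\frac1{\theta_1}+\int_{\theta_1}^m\frac{dN_0}\tau<2 .$$

At the right end, $1-\beta_m(t)$ is of order $(m-t)^{3/2}$, so $m-H(t)$ is at least of order $(m-t)^{3/4}$. Therefore $H(t)\le v(t)=t-\varepsilon t(m-t)$ for some $\varepsilon>0$.

Lemma 1 gives a path with trace $v$, and $\hat R$ is strictly convex along it. At $t=\theta_k$, $k\ge1$, we have $\beta_1=\dots=\beta_k=1$, so the bias is at most that of $P_k$. By (2) and Lemma 3 the variance is

$$2v(t)-\sum_i\beta_i(t)\le2t-\int\min\{1,t/\tau\}\,dN_0=\int g(t/\tau)\,dN_0\le2k .$$

As $S_0=P_0$, the price is at most $2$.

For the lower bound, take a path which is convex for $\hat R$, with $\operatorname{tr}S_t=t$ and price at most $C<2$. The functions $\beta_i(t)=1-Q_t(e_i)$ are concave. By (2), the variance $V(t)=2t-\sum\beta_i(t)$ is convex. It vanishes only at $0$, so it increases strictly from $0$ to $m$.

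Let $\tau_i$ be the first time at which $\beta_i=1$, and let $N(t)=\#\{i:\tau_i\le t\}$. Testing with $f=\sqrt a\,e_i$ and letting $a\to\infty$ gives $V(\tau_i)\le Ci$. Hence $N\ge V/C-1$ on $[0,m]$. Fix $C'\in(C,2)$, and fix $B>0$ such that $V/C-1\ge V/C'$ whenever $V\ge B$. For $m>B$ define $t_0$ by $V(t_0)=B$.

With right derivatives, $\beta_i-t\beta_i'$ is nonnegative, and it equals $1$ for $t\ge\tau_i$. So, for $t_0\le t<m$,

$$tV'(t)-V(t)=\sum_i(\beta_i-t\beta_i')\ge N(t)\ge\frac{V(t)}{C'}\ge\frac{V(t)}2 .$$

Thus $V(t)\ge B(t/t_0)^{3/2}$ on $[t_0,m]$. It follows that

$$N(t)\ge\frac1{C'}\min\{m,B(t/t_0)^{3/2}\}\qquad\text{for all }t\ge t_0 .$$

By concavity, $\beta_i(t_0)\ge\min\{1,t_0/\tau_i\}$. The inequality in (2) now gives

$$B\ge\sum_i g(t_0/\tau_i)=\int_0^1N(t_0/\beta)\,dg(\beta)\ge\frac1{C'}\int_0^1\min\{m,B\beta^{-3/2}\}\,dg(\beta).$$

But

$$\int_0^1\beta^{-3/2}dg=\int_0^1\frac{2\,dh}{h^{1/2}(2-h)^{3/2}}=2 .$$

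So the right-hand side above tends to $2B/C'>B$ as $m\to\infty$, and no such path exists for large $m$. □

*Proof of the Main Result.* The paths in (i) and (ii) are those of Theorem 3. The path in (iii) is that of Theorem 4. Along it $R$ is also strictly convex, being the expected value of $\hat R$. By Theorem 1, a path with either uniqueness property is convex in the corresponding sense. The lower bounds of Theorems 3 and 4 therefore apply to it. □

**Corollary 2.** *The path in* (iii) *has price at most $4$ relative to $\mathcal M$, and hence relative to $\mathcal T_K$.*

*Proof.* Given $S\in\mathcal M$, choose $k$ at random with

$$\operatorname{Prob}\{k\ge i\}=\frac{S_{ii}^2}{S_{ii}^2+(1-S_{ii})^2}.$$

The denominator is at least $\frac12$, so the mean of $R(P_k,f)$ is at most $2R(S,f)$. (For comparisons of this kind see [**11**].) □

## 6. Returning to Regularized Least Squares

Lemma 1 uses rotations to adjust the variance exactly. We now show that, up to lower order terms, the constants $\ln4$ and $2$ are reached by paths lying in $\mathcal M$. Such a path is regularized least squares in which the operator $A$ varies with the parameter.

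**Theorem 5.** *For every $m$ there is a path in $\mathcal M$ which is convex for $R$, and another which is convex for $\hat R$, such that for all $\varepsilon>0$ and all $f$,*

$$\min_tR(S_t,f)\le(C_0+\varepsilon)\min_kR(P_k,f)+a_\varepsilon .$$

*Here $C_0=\ln4$ and $C_0=2$, respectively, and $a_\varepsilon$ depends only on $\varepsilon$. The convexity is strict if no coordinate of $f$ (respectively, of $y$) vanishes.*

*Proof.* Let $\phi=g$ in the first case and $\phi=h$ in the second.

*Construction.* Start with $D_m(t)=t$ and $\tau_m=m$. Suppose that $k\ge2$, and that $D_k$ is concave and increases from $0$ to $k$ on $[0,\tau_k]$. For $w\ge1/\tau_k$ consider the maximum of $D_k(t)-\phi(wt)$ on $[0,1/w]$. It is continuous in $w$ and tends to $0$ as $w\to\infty$. At $w=1/\tau_k$ it exceeds $k-1$, because $\phi'(1)=\infty$. Choose $w_k$ for which it equals $k-1$, and put

$$D_{k-1}(t)=D_k(t)-\phi(w_kt).$$

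The maximum is attained at an interior point $\tau_{k-1}$, where $D_{k-1}'=0$. Finally put $\tau_0=0$, and define

$$\beta_k(t)=\begin{cases}w_kt&\text{for } t<\tau_{k-1},\\ \phi^{-1}(D_k(t)-k+1)&\text{for } \tau_{k-1}\le t\le\tau_k,\\ 1&\text{for } t>\tau_k .\end{cases}$$

The first two pieces have the same value and derivative at $\tau_{k-1}$. The middle piece is increasing and strictly concave. So $\beta_k$ is concave, and by construction $\sum_k\phi(\beta_k(t))=t$. Moreover, for $t>0$,

$$\min\{1,t/\tau_k\}\le\beta_k(t)\le\min\{1,t/\tau_{k-1}\}. \tag{6}$$

Hence $S_t=\operatorname{diag}(h(\beta_k(t)))$ is a path in $\mathcal M$ with the stated convexity. At $t=\tau_k$ its bias is at most that of $P_k$. It remains to bound its variance there.

*The continuous model.* We need a function $l\ge0$ on $(0,1)$ such that

$$\int_u^1\phi'(u/z)\,l(z)\,\frac{dz}z=1\qquad(0<u<1). \tag{7}$$

For $\phi=h$ this is (5).

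For $\phi=g$ we use the following fact [**4**, Section 5.5]. If $\kappa$ is completely monotone on $(0,\infty)$, and is integrable but unbounded near $0$, then there is a locally integrable, completely monotone $\eta$ with $\kappa*\eta=1$. This applies to $\kappa(s)=g'(e^{-s})=(1-e^{-s})^{-1/2}-1$, and we take $l(z)=\eta(\ln\frac1z)$. Laplace transforms show that $\eta$ decreases to $1/\int\kappa=1/\ln4$. Thus $l\ge1/\ln4$.

Define $N_0$ from $l$ as in Section 5. Integrating (7) shows that $l$ is a probability density and that $\int\phi(t/\tau)\,dN_0=t$ for $t\le m$. In both cases, then,

$$\int g(t/\tau)\,dN_0(\tau)\le C_0N_0(t)\qquad(0\le t\le m). \tag{8}$$

*Comparison.* Let $N(t)=\#\{k\ge1:\tau_k\le t\}$ and $\Delta=N-N_0$. For $\psi=g$ or $\psi=h$, (6) gives

$$0\le\sum_k\psi(\beta_k(t))-\int_0^1N(t/\beta)\,d\psi(\beta)\le1 . \tag{9}$$

Take $\psi=\phi$. Since $\Delta$ vanishes on $[m,\infty)$, we obtain

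$$\Bigl|\int_0^1\Delta(t/\beta)\,\phi'(\beta)\,d\beta\Bigr|\le1\qquad\text{for all }t>0 .$$

Replace $t$ by $t/z$ and integrate against $l(z)\,dz$. By (7), the result is $|\int_0^1\Delta(t/u)\,du|\le1$. Using this at $t$ and at $t/q$, with $0<q<1$, gives $|\int_q^1\Delta(t/u)\,du|\le2$. As $N$ and $N_0$ are nondecreasing,

$$N(t)\le N_0(t/q)+a\qquad\text{and}\qquad N_0(qt)\le N(t)+a,\qquad\text{where } a=\frac2{1-q}.$$

The function $s\mapsto N_0(ms)/m$ does not depend on $m$. It is positive and continuous for $s>0$, constant for $s\ge1$, and asymptotic to a multiple of $s$ or of $s^{3/2}$ at $0$. So, given $\delta>0$, there is a $q$ depending only on $\delta$ with $N_0(t/q)\le(1+\delta)N_0(t)$ for all $t$. By (9), (8), and $N(\tau_k)=k$,

$$\|S_{\tau_k}\|^2\le1+a+(1+\delta)C_0N_0(\tau_k)\le1+a+(1+\delta)^2C_0(k+a).$$

A small enough $\delta$ gives the result. □

**Remark 1.** An additive term independent of $m$ does not allow smaller constants. In the lower bounds for $\mathcal D$ in Theorems 3 and 4 it only replaces $Ci$ by $Ci+O(1)$, and the limits taken there are unchanged.

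## 7. Final Remarks

(1) Several minima have long been observed in density estimation, both for the error [**10**] and for its cross-validation estimate [**5**]. The positive results we know for regularized least squares restrict the problem:

- Stephenson, Frangella, Udell, and Broderick [**12**] obtain quasiconvexity of cross-validation for nearly flat spectra, under further conditions on the data.
- Timmermans and Alvarez [**13**] find the best $\gamma$ by a contraction when the noise is small.
- Yilmaz and Heckel [**14**], whose aim is closest to ours, remove the extra minima by rescaling the penalty of each coordinate. Their rescaling depends on the unknown regression function.

The paths in the Main Result depend only on $m$ and the basis.

(2) With many parameters, uniqueness costs nothing, since $R$ and $\hat R$ are convex on all of $\mathcal M$ and $R$ is strictly so. Minimization over such convex classes is the approach of [**2**], [**6**], and [**1**]. Our constants measure what is lost by keeping a single parameter. The paths of Theorem 5 are ordered smoothers, so the effect of minimizing $\hat R$ in place of $R$ along them falls under the theory of Kneip [**7**]. Theorem 1 is in the spirit of the theorem of Bunt and Motzkin that a closed subset of Euclidean space with unique nearest points is convex.

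(3) If the points are random, our results hold conditionally on them, for the error at those points. We have not treated the error with respect to an unknown continuous marginal, which is the quantity bounded in [**3**].

Two constants are also left undetermined. Theorem 2 gives the least price of convexity relative to $\mathcal T_K$ for each kernel, but we only know that its supremum over all kernels and all $m$ lies in $[\ln4,C_*]$. (The lower bound holds because $\mathcal T_K$ comes arbitrarily close to every $P_k$ when the eigenvalues are far apart.) The best constant in Corollary 2 lies in $[C_*,4]$.

## References

[1] P. C. Bellec and D. Yang, The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers, arXiv:1905.12517, 2019.

[2] R. Beran and L. Dümbgen, Modulation of estimators and confidence sets, *Ann. Statist.* **26** (1998), 1826–1856.

[3] F. Cucker and S. Smale, Best choices for regularization parameters in learning theory: On the bias–variance problem, *Found. Comput. Math.* **2** (2002), 413–428.

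[4] G. Gripenberg, S.-O. Londen, and O. Staffans, *Volterra Integral and Functional Equations*, Cambridge University Press, Cambridge, 1990.

[5] P. Hall and J. S. Marron, Local minima in cross-validation functions, *J. Roy. Statist. Soc. Ser. B* **53** (1991), 245–252.

[6] B. E. Hansen, Least squares model averaging, *Econometrica* **75** (2007), 1175–1189.

[7] A. Kneip, Ordered linear smoothers, *Ann. Statist.* **22** (1994), 835–866.

[8] V. Koltchinskii and E. Giné, Random matrix approximation of spectra of integral operators, *Bernoulli* **6** (2000), 113–167.

[9] C. L. Mallows, Some comments on $C_p$, *Technometrics* **15** (1973), 661–675.

[10] J. S. Marron and M. P. Wand, Exact mean integrated squared error, *Ann. Statist.* **20** (1992), 712–736.

[11] J. Peng and Y. Yang, On improvability of model selection by model averaging, *J. Econometrics* **229** (2022), 246–262.

[12] W. T. Stephenson, Z. Frangella, M. Udell, and T. Broderick, Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression, *Adv. Neural Inf. Process. Syst.* **34** (2021).

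[13] J. Timmermans and S. A. Alvarez, Optimal ridge regularization revisited, arXiv:2605.28679, 2026.

[14] F. F. Yilmaz and R. Heckel, Regularization-wise double descent: Why it occurs and how to eliminate it, arXiv:2206.01378, 2022.
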